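# A ReLU Layer with Trained Output Weights Stops Tracking a Drifting Target in High Dimension: Lifetime Budget and Aging Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that follow a moving target for long enough often lose the ability to follow it. We prove that in a standard model this loss is unavoidable and complete. One hidden layer of ReLU or leaky ReLU units is trained, with its output weights and output bias, by online stochastic gradient descent (SGD) on the squared loss without weight decay. Inputs are Gaussian. The target is any non-constant Lipschitz function of finitely many directions that random-walk at a fixed speed. Each unit starts with an incoming norm larger than its output weight.

In the large-dimension limit, at every fixed width, learning rate and drift speed, the advantage over the best constant predictor, summed up to time $T$, is at most polylogarithmic in $T$. For leaky units the sum is finite and the output weights tend to zero. The integral bounds also hold for SGD itself, with high probability, for widths and learning times up to a small power of the dimension.

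For one ReLU unit started on a noiseless ReLU teacher, with small learning rate $\eta$ and drift speed $\delta\ll\eta$, the limit equations give an error of order $\delta/\eta+\delta^2t$ between times of order $1/\eta$ and $1/\delta^2$. The order of its lifetime therefore does not depend on the learning rate. A frozen output weight, an infinite batch or a suitable weight decay lets that unit track forever.

## 1 Introduction

A network trained on a changing target can learn well at first and then get steadily worse, although the target is no harder than before (Dohare et al., 2024). This loss of plasticity comes with growing weights and with dormant units, which are active on almost no input (Sokar et al., 2023).

Existing theory identifies states that gradient descent cannot leave (Joudaki et al., 2026) and particular task pairs on which it fails (Zhao et al., 2026). Anonymous (2026) makes the speed of the target a parameter and charts when a single unit with a fixed output weight goes dormant. That paper finds that an isolated unit is safe at small learning rates, and that training the output weight prevents dormancy in all of its one- and two-unit experiments. It leaves open what happens to a whole layer whose output weights are trained.

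We answer this for layers that are narrow compared with the input dimension and have a trained output bias. Training the output weights does not protect such a layer. It ends up no better than a constant, however slow the drift and however small the learning rate.

The reason is that the output weights have two roles. They scale the prediction, and their squares are the effective learning rates of the hidden units. A layer that is still learning carries its own gradient noise, so its output is slightly too large. Gradient descent responds by shrinking the output weights, which also slows all future learning.

*Question 1:* can a layer with trained output weights keep tracking, for some width, learning rate and drift speed? *Question 2:* if it cannot, is dormancy needed for the failure? *Question 3:* how long does tracking last, and what prolongs it?

The paper makes three contributions. (1) For Gaussian inputs and under a mild initial condition, we bound the total advantage of a layer over the constant predictor by a power of $\log T$. The bound holds in the large-dimension limit and, over a polynomial range, in finite dimension (Theorem 2). (2) For leaky units, which never lose their gradient, the bound is uniform in $T$, so dormancy is not needed. (3) For one unit at small learning rate and slower drift, we bound the error of the limit equations from both sides, find a lifetime of order $\delta^{-2}$, and show that three separate changes each make it infinite (Theorem 3). Section 4 states the results and Appendix A proves them.

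## 2 Related Work

Our questions come from work on plasticity, our model from statistical physics, and the first step of the proof from work on conservation laws.

**Plasticity loss.** Joudaki et al. (2026) prove that frozen and cloned units form invariant sets. Zhao et al. (2026) prove that pretraining with weight decay can hold two ReLU units near a cloned state for an exponentially long time. Kim & Ghasemi (2026) compute the loss in linear and lazy models, with output weights fixed. Liu & Mou (2026) argue that gradual change preserves plasticity; in our model it only postpones the loss. Lyle et al. (2024) show that norm growth lowers the effective learning rate of normalized networks, and Ren et al. (2026) link plasticity loss to an attenuated readout. Our mechanism is related to both. We know of no earlier proof that SGD drives a nonlinear layer of arbitrary width to the constant predictor on a learnable drifting target at every learning rate.

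**Online learning under drift.** We use the order-parameter method of Saad & Solla (1995), extended to trained output weights and made rigorous by Goldt et al. (2019). The drift model is that of Biehl & Schwarze (1993). With fixed output weights, two-layer networks reach stationary tracking states (Straat et al., 2022). Lemma A.2 adapts the idea behind the lower bounds of Kinouchi & Caticha (1993). The closest work is Anonymous (2026). We take from it the inflation of the weights by the squared step, and the observation, which it traces to West et al. (1997), that an output weight $v$ multiplies the learning rate by $v^2$. Its appendix also reports numerically that one unit with a trained output weight does little better than a constant.

**Conservation laws and gradient noise.** Gradient flow conserves the difference between the squared incoming and outgoing norms of a unit (Du et al., 2018). Finite steps break this law (Kunin et al., 2021), and noise moves the difference toward an equilibrium (Ziyin et al., 2024). Identity (6) below is the large-dimension form of that known effect. Noise can also attract SGD to smaller subnetworks (Chen et al., 2023), which Ziyin (2024) proposes as a cause of plasticity loss. These results concern motion along a symmetry or near an invariant set. The main new ingredient here is a global Lyapunov function, (8), that controls the function the network computes.

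## 3 Preliminaries

### 3.1 Online learning of a drifting teacher

Each step draws a fresh input $\xi\sim N(0,I_d)$. The teacher is a matrix $B\in\mathbb R^{M\times d}$ with orthonormal rows. Its output is $\tau=F(y)$ with $y=B\xi$, where $F$ is $\ell$-Lipschitz and not constant. The label is $\tau+\nu$ with independent noise $\nu\sim N(0,\sigma^2)$, and $\sigma=0$ is allowed.

After each step the teacher moves to $\cos(\omega)B+\sin(\omega)Z$. Here $Z$ is a uniformly random orthonormal $M$-frame orthogonal to the rows of $B$, and $\cos\omega=1-\delta/d$. Learning time $t$ is the number of steps divided by $d$. The teacher forgets its past over a time $1/\delta$.

### 3.2 Gaussian tools

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. The standard Gaussian density and upper tail are $\varphi$ and $\bar\Phi$. For a symmetric matrix $A$, the matrix $A_+$ has the negative eigenvalues replaced by zero. The map $A\mapsto A_+$ is 1-Lipschitz and is the gradient of $\frac12|A_+|^2$.

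Price's theorem (Price, 1958) concerns a function $H$ of a centered Gaussian vector. The derivative of $\mathbb EH$ in the covariance of coordinates $i\ne j$ is $\mathbb E\,\partial_i\partial_jH$, and its derivative in the variance of coordinate $i$ is $\frac12\mathbb E\,\partial_i^2H$. If $x$ and $y$ have cross-covariance $R$, integrating along the cross-covariances $rR$, $0\le r\le1$, gives

$$|\operatorname{Cov}(F(y),H(x))|\le \ell\,|R|\;\mathbb E|\nabla H(x)|. \tag{1}$$

## 4 Methodology

### 4.1 A layer with trained output weights

The layer has $K$ units with activation $g(z)=\max(z,\kappa z)$, where $0\le\kappa\le1$. The ReLU is $\kappa=0$, and we set $g'(0)=\kappa$. With $W\in\mathbb R^{K\times d}$, write

$$x=W\xi,\qquad z=x-\theta,\qquad f=b+\sum_k v_k\,g(z_k),\qquad e=\tau+\nu-f,\qquad \gamma_k=v_k\,g'(z_k).$$

We call $\gamma$ the gain vector and $\mathbb 1_k=\mathbb 1\{z_k>0\}$ the gate of unit $k$. All parameters share one step size:

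$$W\leftarrow W+\tfrac\eta d\,e\,\gamma\,\xi^\top,\qquad \theta\leftarrow\theta-\tfrac\eta d\,e\,\gamma,\qquad v\leftarrow v+\tfrac\eta d\,e\,g(z),\qquad b\leftarrow b+\tfrac\eta d\,e. \tag{2}$$

The state is $X=(Q,R,\theta,v,b)$ with $Q=WW^\top$ and $R=WB^\top$. Unless stated otherwise, $\mathbb E$ averages over one fresh example at the current state. The pair $(x,y)$ is then centered Gaussian with covariance blocks $Q$, $R$ and $I$.

### 4.2 Problem formulation

**Definition 1 (activity, imbalance, advantage).** Unit $k$ has margin $m_k=\theta_k/\sqrt{Q_{kk}}$, activity $a_k=\bar\Phi(m_k)$, incoming norm $n_k=(Q_{kk}+\theta_k^2)^{1/2}$ and imbalance $D_k=n_k^2-v_k^2$. A state is *admissible* if $D_k>0$ for every $k$. The generalization error is $\epsilon_g=\frac12\|f-\tau\|^2$. The best constant is $\bar\tau=\mathbb E\tau$, with error $\epsilon_0=\frac12\operatorname{Var}\tau$. The *advantage* of the network is $\epsilon_0-\epsilon_g$.

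For example, weight vectors of unit length with all $|v_k|<1$ are admissible. A network that keeps tracking accumulates advantage linearly in time. Question 1 asks whether this can happen, and Question 2 asks the same for $\kappa>0$. Question 3 asks how $\epsilon_g$ grows when the network starts on the teacher.

### 4.3 The order-parameter equations and why tracking wears a layer out

The mean step of $X$, multiplied by $d$, converges as $d\to\infty$ to the right-hand side of

$$\dot R=\eta\,\mathbb E[e\,\gamma\,y^\top]-\delta R, \tag{3}$$

$$\dot Q=\eta\,\mathbb E[e(\gamma x^\top+x\gamma^\top)]+\eta^2\,\mathbb E[e^2\gamma\gamma^\top], \tag{4}$$

$$\dot\theta=-\eta\,\mathbb E[e\gamma],\qquad \dot v=\eta\,\mathbb E[e\,g(z)],\qquad \dot b=\eta\,\mathbb E[e]. \tag{5}$$

This field is continuous on admissible states. Being a limit of mean steps, it lies in the tangent cone of the convex state space $\{Q\succeq RR^\top\}$, so solutions exist by Nagumo's theorem. They are global by Lemma A.1, and we never need uniqueness.

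Since $\gamma_kz_k=v_kg(z_k)$, the equations give two identities:

$$\dot D_k=\eta^2\|e\gamma_k\|^2, \tag{6}$$

$$\frac d{dt}\big(|v|^2+(b-\bar\tau)^2\big)=2\eta\,\mathbb E[e(f-\bar\tau)]. \tag{7}$$

The mechanism has four steps.

1. Drift keeps part of the teacher unknown, so an error survives on the inputs where each unit is active.
2. By (6), a unit that keeps learning then grows its incoming norm, and its gate becomes insensitive to changes of bounded size.
3. A layer with fixed gates is a linear adaptive filter. As the energy relations for such filters suggest (Sayed, 2003), its output overshoots on average, so (7) shrinks $v$.
4. The effective learning rate of the layer is $\eta\|\gamma\|^2$, which equals $\eta\sum_kv_k^2a_k$ for ReLU units. It falls with $v$.

Identity (6) alone does not prove the result. Units with output weights of opposite signs can cancel, so their incoming norms could grow while $v$ and $f$ stay of order one. We rule this out with the function

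$$\mathcal V=|v|^2+(b-\bar\tau)^2+\frac L2\,\big|(I-Q/L)_+\big|^2, \tag{8}$$

where $L$ is large. Learning along eigendirections of $Q$ above $L$ lowers the first two terms through the overshoot. Learning along eigendirections below $L$, where cancellation can hide, lowers the last term through the noise in (4). Up to errors that we control, all learning is paid for out of $\mathcal V$, which cannot become negative.

### 4.4 The lifetime budget of a layer

**Theorem 2 (lifetime budget).** *Take any width $K$, any teacher as in Section 3.1, any $\eta,\delta>0$, any $\kappa\in[0,1]$ and any admissible initial state. For $T>0$ put $\Lambda=\log(2+\min\{T,1/\kappa\})$, with $1/0=\infty$. There is a constant $C$, independent of $T$, $\kappa$ and $d$, for which the bounds*

$$\int_0^T\big(|\epsilon_0-\epsilon_g|+\|f-\bar\tau\|^2\big)\,dt\le C\Lambda^{16},\qquad \int_0^T\|\gamma\|^2\,dt\le C\Lambda^{24} \tag{9}$$

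*hold in the following two senses.*

*(a) Every solution of (3)–(5) satisfies (9) for all $T$. If $\kappa>0$, then also $v\to0$, $\|f-\bar\tau\|\to0$ and $\epsilon_g\to\epsilon_0$.*

*(b) For each $T$, the SGD iterates (2), read at step $\lfloor td\rfloor$, satisfy (9) with probability at least $1-C(1+T)^p/\sqrt d$, where $p$ is an absolute constant.*

*The constant $C$ is bounded by a fixed polynomial in $K$, $M$, $\ell$, $\sigma$, $|\bar\tau|$, $1/\epsilon_0$, $\eta^{\pm1}$, $\delta^{\pm1}$, $|X(0)|$ and $\max_k1/D_k(0)$.*

The answer to Question 1 is therefore no. Within $[0,T]$, the network beats the constant predictor by $\varepsilon$ for a total time of at most $C\Lambda^{16}/\varepsilon$. Outside a set of times of polylogarithmic length, every unit is either dormant or has a negligible output weight.

The answer to Question 2 is also no. For $\kappa>0$ the quantity $\Lambda$ is bounded, so the advantage accumulated over an infinite life is finite. We have not optimized the exponents.

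Because $C$ is polynomial, part (b) lets $K$ and $T$ grow as small powers of $d$. The loss thus occurs within polynomially many steps and does not wait for a rare fluctuation.

Identity (6) and Lemma A.2 do not use the output bias. They show that the four-variable equations of Anonymous (2026, Appendix D.3) have no resting state with $Q>0$ and $v\ne0$ when $\delta>0$. The value $v\approx0.15$ at which that paper sees the output weight settle is not a resting value of the limit equations.

### 4.5 How long tracking lasts

Theorem 2 describes a real loss, because a network can first track well for a long time.

**Theorem 3 (aging law).** *Let $K=M=1$, $\kappa=\sigma=0$ and $F(y)=\max(y,0)$. Start on the teacher, at $(Q,R,\theta,v,b)=(1,1,0,1,0)$. There are absolute constants $c,C>0$ such that the following hold whenever $0<\eta\le c$ and $0<\delta\le c\eta$.*

*(a) Every solution of (3)–(5) satisfies*

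$$c\Big(\frac\delta\eta+\delta^2t\Big)\le\epsilon_g(t)\le C\Big(\frac\delta\eta+\delta^2t\Big)\qquad\text{for }\ \frac1\eta\le t\le\frac c{\delta^2}. \tag{10}$$

*The upper bound also holds for $t\le1/\eta$. The state at time $1/\eta$ is admissible, so Theorem 2(a) applies from then on.*

*(b) We have $\epsilon_g(t)\le C\delta/\eta$ for all $t\ge0$ after any one of these changes:*

- *$v$ is frozen at 1;*
- *the $\eta^2$ term is deleted from (4), which is the infinite-batch limit;*
- *weight decay at a rate $\lambda\in[\eta\delta,\delta]$ adds $-\lambda(2Q,R,\theta,v,0)$ to $\dot X$.*

The unit follows the teacher through order $1/\delta$ complete turnovers before its error reaches a fixed level. The learning rate sets the initial error $\delta/\eta$ and drops out of the aging term $\delta^2t$. Lowering it does not extend the order of the lifetime, while slowing the drift extends it quadratically. By part (b), the unit ages only when it has both gradient noise and a trained output weight.

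## 5 Conclusion

In high dimension, a layer trained by (2) from an admissible state has at most a polylogarithmic lifetime advantage over a constant, and a finite one if its units are leaky. The cause is the interaction between gradient noise and the trained output weights.

The result has limits. It needs Gaussian inputs, one hidden layer, a trained output bias and continuing drift. It does not cover layers wider than their input, such as the 128-unit experiment of Anonymous (2026). At fixed $d$ it does not cover arbitrarily long times, at which the squared steps of $v$ begin to offset (6). For ReLU units it does not say which ones go dormant and which lose their output weight. Whether the budget is finite for $\kappa=0$, and whether deep networks have one, remain open.

## A Proofs

Appendices A.1 to A.3 establish the estimates, A.4 proves Theorem 2(a), A.5 proves Theorem 2(b), and A.6 proves Theorem 3.

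### A.1 Setting and a priori bounds

Until Appendix A.6 we shift $F$ and $b$ so that $\bar\tau=0$. The constants $C$ and $1/c$ may change from line to line and obey the polynomial bound of Theorem 2. They never depend on $T$, $\kappa$, $d$ or $L$.

We write $R_k$ for row $k$ of $R$. If $Q_{kk}=0$ at an admissible state, then $m_k=\pm\infty$ and the gate is constant. Otherwise

$$n_k^2=(1+m_k^2)\,Q_{kk},\qquad \min(a_k,1-a_k)\le\exp(-m_k^2/2),\qquad \varphi(m_k)\le(1+|m_k|)\,a_k. \tag{11}$$

We also use $\gamma_k^2=v_k^2\big(\kappa^2+(1-\kappa^2)\mathbb 1_k\big)$. It gives $v_k^2a_k\le\|\gamma_k\|^2$ and $\kappa|v|\le|\gamma|\le|v|$.

**Lemma A.1 (a priori bounds).** *For all $t\ge0$,*

$$n_k^2\ge D_k\ge c,\qquad |v|^2+b^2+\int_0^t\|f\|^2\le C(1+t),\qquad |X|\le C(1+t)^2.$$

*Proof.* The first bound follows from (6). The right side of (7) is $2\eta(\mathbb E[\tau f]-\|f\|^2)\le\eta(\|\tau\|^2-\|f\|^2)$, which gives the second. Then $\dot D_k\le C|v|^2(1+\|f\|^2)$ gives $D_k\le C(1+t)^2$. Finally, $|Q|$ and $|R|^2$ are at most $\operatorname{tr}Q$, and $\operatorname{tr}Q+|\theta|^2=\sum_kD_k+|v|^2$. ∎

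The interval $[0,1]$ therefore contributes at most $C$ to (9), and $|X(1)|\le C$. In Appendices A.2 to A.4 we take $T\ge1$ and work at times $t\ge1$.

### A.2 Drift keeps an error alive

**Lemma A.2 (part of the teacher stays unknown).** *Let $c_0=\min(\delta,1)/32$. At every $t\ge1$ we can write $y=\hat y+\sqrt{c_0}\,\zeta$, where $(x,\hat y)$ is jointly Gaussian and $\zeta\sim N(0,I_M)$ is independent of it.*

*Proof.* Fix a unit vector $u\in\mathbb R^M$ and $\varepsilon>0$. Put $\beta=(Q+\varepsilon I)^{-1}Ru$, $r=u^\top y-\beta^\top x$, and

$$q=1-\beta^\top Ru=\|r\|^2+\varepsilon|\beta|^2 .$$

With $A=\eta\,e\,\beta^\top\gamma$, equations (3) and (4) give

$$\dot q=-2\beta^\top\dot Ru+\beta^\top\dot Q\beta=2\delta(1-q)-2\,\mathbb E[Ar]+\|A\|^2. \tag{12}$$

The last two terms sum to at least $-\|r\|^2\ge-q$. Since $q(0)\ge0$, we get $q\ge\delta/(1+2\delta)\ge c_0$ for $t\ge1$.

Thus $R^\top(Q+\varepsilon I)^{-1}R\preceq(1-c_0)I$. By the Schur complement criterion and the limit $\varepsilon\to0$, the matrix with blocks $Q$, $R$, $(1-c_0)I$ is positive semidefinite. Take it as the covariance of $(x,\hat y)$. ∎

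Define $V=\operatorname{Var}(\tau\mid\hat y)$. It is positive, because $F$ is continuous and not constant. It satisfies

$$\mathbb E[e^2\mid x,\hat y]\ge V,\qquad V\le\ell^2,\qquad \mathbb EV\ge c_0\operatorname{Var}\tau. \tag{13}$$

The first bound holds because $f$ is a function of $x$. The second is the Gaussian Poincaré inequality. For the third, conditioning on $\hat y$ multiplies the variance of the degree-$j$ Hermite component of $F$ by $(1-c_0)^j$. Also, $\sqrt V$ is an $\ell$-Lipschitz function of $\hat y$, because standard deviation is a seminorm bounded by the supremum norm.

**Lemma A.3 (the error reaches every unit).** $\|\gamma_k\|^2\le C\,\mathbb E[V\gamma_k^2]+C|R_k|^2.$

*Proof.* If $Q_{kk}=0$, then $\gamma_k$ is constant and (13) suffices. Otherwise let $u=x_k/\sqrt{Q_{kk}}$ and $\rho=R_k^\top/\sqrt{Q_{kk}}$. The vector $\hat y-\rho u$ is independent of $u$, so $\Omega(u)=\mathbb E[V\mid u]^{1/2}$ is $\ell|\rho|$-Lipschitz.

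Let $u'$ be an independent copy of $u$. Then $a_k\mathbb EV=\mathbb E[\Omega(u')^2\,\mathbb 1\{u>m_k\}]$. The event $u'>m_k$ contributes at most $\mathbb E[V\mathbb 1_k]$. On its complement we use $\Omega(u')^2\le2\Omega(u)^2+2\ell^2|\rho|^2(u-u')^2$. Hence

$$a_k\,\mathbb EV\le3\,\mathbb E[V\mathbb 1_k]+2\ell^2|\rho|^2\,\mathbb E\big[(u-u')^2\,\mathbb 1\{u>m_k\ge u'\}\big].$$

By Cauchy–Schwarz and (11), the last expectation is at most $\sqrt{12}\exp(-m_k^2/4)$. Admissibility gives $v_k^2|\rho|^2\le(1+m_k^2)|R_k|^2$. Therefore

$$v_k^2a_k\,\mathbb EV\le3v_k^2\,\mathbb E[V\mathbb 1_k]+C|R_k|^2 .$$

Multiply by $1-\kappa^2$, add $\kappa^2v_k^2\,\mathbb EV$ to both sides, and divide by $\mathbb EV\ge c$. ∎

**Lemma A.4 (learning lengthens the weights).** *Let $J=\sum_k\|\gamma_k\|^2/n_k$ and $S=\int_1^T\|\gamma\|^2$. Then $\int_1^TJ\le C\sqrt{1+S}$.*

*Proof.* Bessel's inequality gives $\eta\,|\mathbb E[e\gamma_ky]|\le\eta\|e\gamma_k\|=\dot D_k^{1/2}$. So by (3),

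$$\frac d{dt}|R_k|^2\le\frac{\dot D_k}\delta-\delta|R_k|^2,\qquad\text{and hence}\qquad\int_1^t|R_k|^2\le C\big(1+D_k(t)\big).$$

By (13), $\eta^2\,\mathbb E[V\gamma_k^2]\le\dot D_k$. Put $S_k(t)=\int_1^t\|\gamma_k\|^2$. Lemma A.3 and $D_k\ge c$ now give $1+S_k\le CD_k\le Cn_k^2$. Thus

$$\int_1^T\frac{\|\gamma_k\|^2}{n_k}\le C\int_1^T\frac{\dot S_k}{\sqrt{1+S_k}}\le C\sqrt{1+S}.$$

Sum over $k$. ∎

### A.3 Long weights freeze the gates, and the output overshoots

Fix $L\ge1$ and define

$$\Psi=(I-Q/L)_+,\qquad \bar\Psi=I-\Psi,\qquad h=f-\gamma^\top\Psi x,$$

$$\mathcal P=\mathbb E[e^2\gamma^\top\Psi\gamma]+L\|\bar\Psi\gamma\|^2,\qquad \mathcal E=L^4J+\exp(-L/8)\,|v|^2,\qquad \varrho=\frac{|R|^2}{\sqrt{1+|R|^2}}.$$

The quantity $\mathcal P$ will be the rate at which $\mathcal V$ falls. The quantity $\mathcal E$ collects the errors, and $\varrho$ measures the overlap with the teacher.

Since $0\preceq\Psi\preceq I$, we have $|\gamma|^2\le2\gamma^\top\Psi\gamma+2|\bar\Psi\gamma|^2$. Then (13) gives $\mathbb E[V|\gamma|^2]\le C\mathcal P$. Combining this with Lemma A.3, and with $|\gamma|\ge\kappa|v|$, we obtain

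$$\|\gamma\|^2\le C(\mathcal P+|R|^2),\qquad \kappa^2|v|^2\le C\mathcal P. \tag{14}$$

The next two lemmas involve only the law of $x$. Write $x=x'+s$, where $x'$ and $s$ are independent centered Gaussian vectors with covariances $(Q-LI)_+$ and $L\bar\Psi$. These covariances sum to $Q$. Moreover $\Psi x'=0$ almost surely, so $\Psi x=\Psi s$. Let $z'$, $\gamma'$ and $f'$ denote $z$, $\gamma$ and $f$ evaluated at $x'$. We say that unit $k$ *flips* if its gates at $x$ and $x'$ differ. A flip implies $|z_k|\le|s_k|$.

**Lemma A.5 (frozen gates).** $\Delta^2:=\mathbb E\big[|\gamma-\gamma'|^2(L+|s|^2)\big]\le C\mathcal E.$

*Proof.* Each $s_j$ has variance at most $L$. So the event $\mathcal G=\{\max_j|s_j|\le L\}$ fails with probability at most $2K\exp(-L/2)$. Since $|\gamma-\gamma'|\le|v|$, Cauchy–Schwarz bounds the contribution of its complement by $CL\exp(-L/4)|v|^2$.

The contribution of $\mathcal G$ is at most $2KL^2\sum_kv_k^2\pi_k$, where $\pi_k$ is the probability that $\mathcal G$ holds and unit $k$ flips. The variable $s_k$ is symmetric and independent of $z_k'$. Hence $\Pr(z_k'>0)\le2a_k$ and $\Pr(z'_k\le0)\le2(1-a_k)$, and so

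$$\pi_k\le3\min(a_k,1-a_k).$$

If $m_k^2>L$, this is at most $3\exp(-L/2)$.

If $m_k^2\le L$, a flip on $\mathcal G$ puts the standard Gaussian $x_k/\sqrt{Q_{kk}}$ within distance $r=L/\sqrt{Q_{kk}}$ of $m_k$. By (11), $r\le\sqrt2L^{3/2}/n_k$. There are two cases.

- If $r\sqrt L\le1$, the density on that interval is at most $3\varphi(m_k)\le6\sqrt L\,a_k$. So $\pi_k\le12\,r\sqrt L\,a_k$.
- If $r\sqrt L>1$, the same bound follows from $\pi_k\le3a_k$.

In all cases $\pi_k\le17L^2a_k/n_k+3\exp(-L/2)$. Using $v_k^2a_k\le\|\gamma_k\|^2$, we get $\Delta^2\le CL^4J+CL^2\exp(-L/4)|v|^2\le C\mathcal E$. ∎

**Lemma A.6 (overshoot).**

$$\mathbb E[fh]\ge\frac L2\|\bar\Psi\gamma\|^2-C\sqrt{\mathcal E}\,\|f\|-C\mathcal E,\qquad \|h\|\le\|f\|+C\sqrt{\mathcal E}.$$

*Proof.* The versions of $f$ and $h$ with frozen gates are

$$f_0=f'+\gamma'^\top s=b+\gamma'^\top z,\qquad h_0=f'+\gamma'^\top\bar\Psi s .$$

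We have $f-f_0=(\gamma-\gamma')^\top z$, and only flipped units contribute to this sum. So $\|f-f_0\|\le\Delta$. Also $h-h_0=f-f_0-(\gamma-\gamma')^\top\Psi s$, so $\|h-h_0\|\le2\Delta$.

The vector $s$ is centered and independent of $(f',\gamma')$. Hence

$$\mathbb E[f_0h_0]=\|f'\|^2+L\|\bar\Psi\gamma'\|^2\ge\frac L2\|\bar\Psi\gamma\|^2-\Delta^2,$$

$$\|h_0\|^2=\|f'\|^2+L\,\mathbb E[\gamma'^\top\bar\Psi^3\gamma']\le\|f'\|^2+L\,\mathbb E[\gamma'^\top\bar\Psi\gamma']=\|f_0\|^2 .$$

It follows that $\|h\|\le\|f\|+3\Delta$ and

$$|\mathbb E[fh]-\mathbb E[f_0h_0]|\le\|f\|\,\|h-h_0\|+\|f-f_0\|\,\|h_0\|\le3\Delta\|f\|+\Delta^2.$$

Apply Lemma A.5. ∎

**Lemma A.7 (the teacher terms).**

$$|\mathbb E[\tau f]|\le\tfrac12\|f\|^2+C(\mathcal P+\varrho),\qquad |\mathbb E[\tau h]|\le CL^{-1/4}\big(\varrho+\mathcal P+\mathcal E+\|f\|^2\big).$$

*Proof.* Suppose $|R|\le1$. Since $\nabla_xf=\gamma$, (1) and (14) give $|\mathbb E[\tau f]|\le\ell|R|\|\gamma\|\le C(\mathcal P+\varrho)$. If $|R|>1$, then $\varrho\ge1/\sqrt2$, and $|\mathbb E[\tau f]|\le\frac12\|f\|^2+\frac12\|\tau\|^2$ suffices. This proves the first bound.

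For the second, mollify $g$. The gradient of $h$ then has components

$$\partial_kh=(\bar\Psi\gamma)_k-v_k\,g''(z_k)\,(\Psi x)_k .$$

As the mollification is removed, the mean absolute value of the last term tends to

$$(1-\kappa)\,|v_k|\,\frac{\varphi(m_k)}{\sqrt{Q_{kk}}}\;\mathbb E\big[|(\Psi x)_k|\ \big|\ z_k=0\big],$$

or to zero if $Q_{kk}=0$. The centered Gaussian $(\Psi x)_k$ has variance at most $L$, so the conditional expectation is at most $\sqrt{L(1+m_k^2)}$. By (11), $(1+m_k^2)\varphi(m_k)\le C\sqrt{a_k}$, and the limit is therefore at most $C\sqrt L\,\|\gamma_k\|/n_k$. Because $n_k\ge c$, these limits sum to at most $C\sqrt{LJ}$.

The mollified $h$ converges in $L^2$, so (1) yields

$$|\mathbb E[\tau h]|\le\ell|R|\big(\|\bar\Psi\gamma\|+C\sqrt{LJ}\big)\le C|R|\sqrt{(\mathcal P+\mathcal E)/L}.$$

If $|R|^2\le L$, then $|R|^2\le\sqrt{2L}\,\varrho$, and the right side is at most $CL^{-1/4}\sqrt{\varrho(\mathcal P+\mathcal E)}$.

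If $|R|^2>L$, then $\varrho\ge\sqrt{L/2}$, and Lemma A.6 gives instead

$$|\mathbb E[\tau h]|\le\|\tau\|\,\|h\|\le CL^{-1/4}\sqrt\varrho\,\big(\|f\|+\sqrt{\mathcal E}\big).$$

Either estimate implies the claim. ∎

### A.4 Proof of Theorem 2(a)

All integrals in Steps 1 to 3 are over $[1,T]$. Put

$$U=1+\int(\mathcal P+\mathcal E),$$

which is finite by Lemma A.1.

**Step 1: $U$ controls the overlap, the output and the gains.** Split

$$\mathbb E[e\gamma y^\top]=\mathbb E[e\,\Psi\gamma\,y^\top]+\mathbb E[\tau\,\bar\Psi\gamma\,y^\top]-\mathbb E[f\,\bar\Psi\gamma\,y^\top].$$

By Bessel's inequality, the first term has norm at most $\|e\Psi\gamma\|\le\sqrt{\mathcal P}$. The second has norm at most $\|\tau y\|\,\|\bar\Psi\gamma\|\le C\sqrt{\mathcal P}$. For the third, splitting at $|y|^2=ML$ gives

$$\mathbb E\big[|\bar\Psi\gamma|^2|y|^2\big]\le ML\|\bar\Psi\gamma\|^2+C\exp(-L/4)|v|^2\le C(\mathcal P+\mathcal E),$$

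so its norm is at most $C\|f\|\sqrt{\mathcal P+\mathcal E}$. Since $|R|/\sqrt{1+|R|^2}\le\min(1,\sqrt\varrho)$, equation (3) gives

$$\frac d{dt}\sqrt{1+|R|^2}\le-\delta\varrho+C\sqrt{\varrho\,\mathcal P}+C\|f\|\sqrt{\mathcal P+\mathcal E}.$$

Absorb the middle term into $\frac\delta2\varrho+C\mathcal P$ and integrate:

$$\int\varrho\le CU+C\Big(U\int\|f\|^2\Big)^{1/2}.$$

Next, (7) and Lemma A.7 give $\frac d{dt}(|v|^2+b^2)\le-\eta\|f\|^2+C(\mathcal P+\varrho)$. Integrating,

$$\sup_{[1,T]}(|v|^2+b^2)+\int\|f\|^2\le CU+C\int\varrho .$$

Substituting one inequality into the other and using Young's inequality,

$$\sup_{[1,T]}(|v|^2+b^2)+\int\|f\|^2+\int\varrho\le CU. \tag{15}$$

Now $\|\gamma\|^2\le|v|^2\le CU$. Together with (14) this gives

$$\|\gamma\|^2\le C\mathcal P+C\min(U,|R|^2)\le C\mathcal P+C\sqrt U\,\varrho .$$

Hence, by (15) and Lemma A.4,

$$S\le CU^{3/2},\qquad \int J\le CU^{3/4}. \tag{16}$$

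**Step 2: the Lyapunov function.** The last term of (8) has time derivative $-\operatorname{tr}(\Psi\dot Q)$. By (4) and (7),

$$\dot{\mathcal V}=2\eta\,\mathbb E[\tau h]-2\eta\,\mathbb E[fh]-\eta^2\,\mathbb E[e^2\gamma^\top\Psi\gamma].$$

Lemmas A.6 and A.7 turn this into

$$\dot{\mathcal V}\le-c\,\mathcal P+CL^{-1/4}\big(\varrho+\mathcal P+\mathcal E+\|f\|^2\big)+C\sqrt{\mathcal E}\,\|f\|+C\mathcal E .$$

Integrate, using $\mathcal V\ge0$, $\mathcal V(1)\le CL$, (15) and $\int\mathcal E\le U$. This gives

$$U\le CL+CL^{-1/4}U+C\Big(U\int\mathcal E\Big)^{1/2}.$$

Let $L_0$ be a large constant. For $L\ge L_0$ the middle term is at most $U/4$. Young's inequality and (16) then give

$$U\le CL+C\int\mathcal E\le CL+CL^4U^{3/4}+C\exp(-L/8)\int|v|^2. \tag{17}$$

**Step 3: the choice of $L$.** Lemma A.1 gives $\int|v|^2\le C(1+T)^2$, and (14) gives $\kappa^2\int|v|^2\le CU$. Since $U\ge1$, these combine to $\int|v|^2\le CU\exp(2\Lambda)$.

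Take $L=L_0+16\Lambda$, enlarging $L_0$ so that the last term of (17) is at most $U/2$. Both conditions on $L_0$ are met by a polynomially bounded value. Then $U\le CL+CL^4U^{3/4}$, and therefore

$$U\le CL^{16}\le C\Lambda^{16}.$$

We have $\epsilon_0-\epsilon_g=\mathbb E[\tau f]-\frac12\|f\|^2$. So Lemma A.7 and (15) give the first bound in (9), and (16) gives the second.

**Step 4: convergence for $\kappa>0$.** The bounds are now uniform in $T$. So $v$ and $b$ are bounded, and $|v|^2$ and $\|f\|^2$ are integrable on $[0,\infty)$. Then $\dot D_k\le C|v|^2(1+\|f\|^2)$ is integrable, so $X$ and $\dot v$ are bounded. A square-integrable Lipschitz function tends to zero, so $v\to0$ and $\|f-b\|\to0$. Finally $\dot b=-\eta b+o(1)$, so $b\to0$. Hence $\|f\|\to0$ and $\epsilon_g\to\epsilon_0$. ∎

### A.5 Proof of Theorem 2(b)

Let $\mathcal F$ be the vector field (3)–(5). The proof of (9) used the dynamics in only two ways. One was the conclusion of Lemma A.2 on $[1,T]$. The other was the identity

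$$H(X(t))-H(X(0))=\int_0^t(\nabla H\cdot\mathcal F)(X(t'))\,dt' \tag{18}$$

for the functions

$$H\in\Big\{D_k,\ \ |R_k|^2,\ \ |v|^2+b^2,\ \ \sqrt{1+|R|^2},\ \ \mathcal V\Big\}.$$

Every differential inequality above is a bound on $\nabla H\cdot\mathcal F$ at a fixed state. An additive error of at most $\varepsilon_1=\min\{1,\min_kD_k(0)/2\}$ in (18) keeps $D_k\ge D_k(0)/2$ and changes only the constants. It therefore suffices to prove both facts for SGD, with this tolerance. We may assume $d\ge C(1+T)^{2p}$, since the claim is otherwise empty.

**The integral identities.** In one step, $Q$ and $R$ become

$$Q+\frac\eta d\,e(\gamma x^\top+x\gamma^\top)+\frac{\eta^2}{d^2}\,e^2\gamma\gamma^\top|\xi|^2,\qquad \cos(\omega)\Big(R+\frac\eta d\,e\gamma y^\top\Big)+\sin(\omega)\,W^+Z^\top,$$

where $W^+$ is the updated weight matrix. We have $\mathbb E(|\xi|^2-d)^2=2d$ and $\sin^2\omega\le2\delta/d$. Given $W^+$ and $B$, the matrix $W^+Z^\top$ has mean zero and mean squared norm at most $M|W^+|^2/(d-M)$. Gaussian moment bounds then show that the next state $X^+$ obeys, conditionally on the past,

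$$\big|d\,\mathbb E[X^+-X]-\mathcal F(X)\big|\le\frac{C(1+|X|)^{p_0}}{\sqrt d},\qquad \mathbb E|X^+-X|^2\le\frac{C(1+|X|)^{p_0}}{d^2},$$

with an absolute constant $p_0$.

Each listed $H$ has a $C$-Lipschitz gradient with $|\nabla H|\le C(1+|X|)$, uniformly in $L\ge1$. Let $C_*$ be the constant that the last bound of Lemma A.1 has when (18) holds within $\varepsilon_1$. Stop the process when $|X|$ first exceeds $C_*(1+T)^2$.

By Taylor's formula, up to and including the stopping step, the error in (18) has two parts. One is a remainder of size at most $C(1+T)^p/\sqrt d$. The other is a martingale with variance at most $C(1+T)^p/d$. By Doob's inequality, the error stays below $\varepsilon_1$ for all the listed $H$, except with probability $C(1+T)^p/\sqrt d$.

On that event, the proof of Lemma A.1 gives $|X|\le C_*(1+T)^2$ at the stopping step too. So the process is not stopped by time $T$.

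**The unknown part of the teacher.** Cover time by the windows $[j/4,\,j/4+1/2]$ for $j=0,1,\dots$. Every $t\in[1,T]$ lies in the second half of one of them. Fix a window, and condition on the history before it and on all its inputs. This leaves the law of the teacher's walk unchanged.

Let $\Pi$ project onto the orthogonal complement of these inputs and of the rows of $W$ at the start of the window. Then $\operatorname{tr}\Pi\ge d/2-K-1$. By (2), $W\Pi=0$ throughout the window. For large $d$, the matrix $G=B\Pi B^\top$ satisfies

$$\mathbb E[G^+\mid B]=\cos^2(\omega)\,G+\sin^2(\omega)\,\frac{\operatorname{tr}\Pi-\operatorname{tr}G}{d-M}\,I\ \succeq\ \cos^2(\omega)\,G+\tfrac14\sin^2(\omega)\,I .$$

The fluctuation $G^+-\mathbb E[G^+\mid B]$ has mean squared norm at most $C/d^2$.

After $n$ steps, $G$ thus dominates $\frac14(1-\cos^{2n}\omega)I$ plus a geometrically discounted sum of fluctuations. Summation by parts bounds that sum by twice the largest undiscounted partial sum. By Doob's inequality, it stays below $c_0$ in norm throughout the window, except with probability $C/d$.

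In the second half of the window, $n\ge d/5$, and so $\frac14(1-\cos^{2n}\omega)\ge2c_0$. Hence $G\succeq c_0I$ there. For a fresh input, $B\Pi\xi$ has covariance $G$ and is independent of $(x,\,y-B\Pi\xi)$. This gives the decomposition of Lemma A.2. A union bound over at most $4T+1$ windows completes the proof. ∎

### A.6 Proof of Theorem 3

All constants are now absolute, and we do not center the teacher. Put

$$q=1-R^2/Q,\qquad E(t)=\delta/\eta+\delta^2t .$$

**Local coordinates.** For $v>0$ let $\vartheta=(vR,\ v\sqrt{Q-R^2},\ v\theta,\ b)$. Then

$$f=\vartheta_4+g(\vartheta_1y+\vartheta_2\zeta-\vartheta_3),$$

where $\zeta$ is a standard Gaussian independent of $y$. The teacher is $\vartheta_*=(1,0,0,0)$.

The map $\vartheta\mapsto f\in L^2$ is continuously differentiable near $\vartheta_*$. Its partial derivatives at $\vartheta_*$ are $y\mathbb 1\{y>0\}$, $\zeta\mathbb 1\{y>0\}$, $-\mathbb 1\{y>0\}$ and $1$, which are linearly independent. So on a small ball around $\vartheta_*$,

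$$\epsilon_g\asymp|\vartheta-\vartheta_*|^2\asymp|\nabla_\vartheta\epsilon_g|^2,$$

where $\asymp$ means equality up to constant factors. Shrink the ball so that on it $R>0$, $q\le\frac12$, $|m|\le1$, and both $v^2Q$ and $v^2n^2$ lie in $[\frac12,2]$.

By (6), $D\ge0$. Since $v^2n^2=v^2(v^2+D)$, on the ball we have

$$v^2\asymp\frac1{1+D},\qquad 0\le\dot D\le2\eta^2v^2\epsilon_g. \tag{19}$$

**Upper bound.** Price's theorem gives

$$\partial_R\epsilon_g=-v\Pr(y>0,\,z>0),\qquad \partial_Q\epsilon_g=\tfrac12\Big(v^2a-v\,\frac{\varphi(m)}{\sqrt Q}\,\mathbb E[e\mid z=0]\Big).$$

Both are continuous up to the edge $Q=R^2$. On the ball, the terms of (3)–(5) contribute to $\dot\epsilon_g$ as follows.

- The drift term contributes at most $C\delta$.
- The $\eta^2$ term contributes at most $C\eta^2v^2\epsilon_g$.
- The terms linear in $\eta$ are the gradient flow of $\epsilon_g$ in the weights. They contribute at most $-\eta\min(v^2,1)\,|\nabla_\vartheta\epsilon_g|^2$.

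For small $\eta$ we obtain

$$\dot\epsilon_g\le-c_1\eta v^2\epsilon_g+C\delta. \tag{20}$$

By (19) and (20), the quantity $Y=D+2\eta\epsilon_g/c_1$ satisfies $\dot Y\le C\eta\delta$. Thus $D\le C\eta\delta t$, and so $\eta v^2\ge c\delta/E$. Then (20) reads $\dot\epsilon_g\le\delta(C-c\,\epsilon_g/E)$. Since $\epsilon_g(0)=0$ and $E$ increases, $\epsilon_g\le CE$.

This bound keeps $\vartheta$ strictly inside the ball as long as $E$ is below a small constant. That covers $t\le c/\delta^2$.

**Lower bound.** The event $x>|\theta|$ has probability at least $\bar\Phi(1)$. On it the unit is active, and $y$ given $x$ is Gaussian with positive mean and variance $q$. Projecting on the first Hermite polynomial gives $\operatorname{Var}(\tau\mid x)\ge q\Pr(y>0\mid x)^2\ge q/4$ there. Hence

$$\epsilon_g\ge cq,\qquad \dot D\ge c\,\eta^2v^2q. \tag{21}$$

Apply (12) with $\varepsilon=0$. Here $\beta=R/Q\le Cv$, $\|r\|^2=q$ and $\|A\|=\beta\dot D^{1/2}$, so

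$$\dot q\ge\delta-Cv\,(q\dot D)^{1/2}. \tag{22}$$

Inserting (21) into (22) gives $\dot q\ge\delta-C\dot D/\eta$. Integrating, $D\ge c\eta(\delta t-1)$. By (19), this implies $\eta v^2\le C\delta/E$.

Now insert $\dot D\le C\eta^2v^2E$ into (22) instead:

$$\dot q\ge\delta-C\eta v^2\sqrt{qE}\ge\delta\big(1-C\sqrt{q/E}\big).$$

So there is a constant $0<c_2\le\frac14$ such that $\dot q\ge\delta/2>c_2\dot E$ whenever $q\le c_2E$. It follows that $q\ge\min(\delta t/2,\,c_2E)$. For $t\ge1/\eta$ we have $\delta t/2\ge E/4$, so $q\ge c_2E$.

By (21), this proves the lower bound in (10). It also gives $\dot D>0$ near $t=1/\eta$, so $D(1/\eta)>0$. Part (a) is proved.

**The three changes.** In each case we show that (20) holds on the ball with $v^2\ge c$. This gives $\epsilon_g\le C\delta/\eta$, which keeps $\vartheta$ in the ball for all time.

- If $v$ is frozen, then $v=1$, and the derivation of (20) did not use the gradient in $v$.
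- If the $\eta^2$ term is deleted, then (20) still holds and $D\equiv0$, so $v^2\ge c$ by (19).
- Weight decay adds $2\lambda\,\mathbb E[e(f-b)]\le C\delta$ to $\dot\epsilon_g$, so (20) persists. It adds $-2\lambda D$ to $\dot D$, so $D$ stays nonnegative. Using $\lambda\le\delta$, we get $\dot Y\le C\eta\delta-2\lambda D\le C'\eta\delta-2\lambda Y$. Hence $D\le C\eta\delta/\lambda\le C$, and $v^2\ge c$. ∎
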